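# On 2×2 MIMO Gaussian Channels with a Small Peak-Power Constraint: A Short Proof of Finite Support Away from the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a two-dimensional Gaussian channel whose input lies in a filled ellipse with semi-axes $r_m\le r_p\le\sqrt2$. Dytso, Barletta and Kramer state that the optimal input is uniform on the circle if $r_m=r_p>0$ and has finite support otherwise. We give a short proof of the first assertion, and of the second when $r_m=0$ or $r_m^{-2}-r_p^{-2}\ge2/\pi$. Any $\varepsilon>0$ may replace $2/\pi$ if $r_p$ is small enough in terms of $\varepsilon$. We do not obtain the full statement, since nearly circular ellipses are not covered. An example shows that the growth estimate behind the published proof is false, so to our knowledge that case is open.

## I. Introduction

Waterfilling gives the optimal input of a multi-input multi-output (MIMO) Gaussian channel under an average-power constraint. No comparable solution is known for the peak-power problem
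$$\max_{P_{\mathbf X}:\,\|\mathbf X\|\le1} I(\mathbf X;\mathbf H\mathbf X+\mathbf Z),\tag{1}$$
where $\mathbf H\in\mathbb R^{2\times2}$ is fixed and $\mathbf Z$ is standard normal and independent of $\mathbf X$. This paper asks when the maximizer has finite support.

### A. Problem Reformulation

Let $r_p\ge r_m\ge0$ be the singular values of $\mathbf H$. As in [1], the singular value decomposition turns (1) into maximizing $I(\mathbf X;\mathbf Y)$, with $\mathbf Y=\mathbf X+\mathbf Z$, over inputs in
$$\mathcal E=\{(r_pu_1,r_mu_2):u_1^2+u_2^2\le1\}.$$
The main theorem of Dytso, Barletta and Kramer is the following.

**Claim** ([1, Thm. 3]). *Let $r_p<\sqrt2$. The optimal input is uniform on the boundary circle if $r_m=r_p>0$, and has finite support in all other cases.*

### B. Literature Review

Smith [2] proved finite support for the scalar channel using the identity theorem, and the range in which two points are optimal was found in [3]. The circular case is treated in [4], [5], and optimality conditions for vector channels are given in [6].

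The closest work is [1], and we borrow two of its ideas. One is to move the support to the boundary by subharmonicity. The other is to compare quadratic with linear growth at complex points of the ellipse. In [1], however, a cumulant generating function is continued across its complex singularities, and the resulting estimate fails (see the Appendix). Such singularities also limit the analyticity of the conditional mean [7] and of the minimum mean-square error [8].

### C. Outline and Contributions

Our aim was a simpler proof of the whole Claim, and **we fall short of it**. Theorem 1 proves the circular case. Theorem 3 proves finite support only for ellipses that are not too close to a circle, which make up about four fifths of the parameter region. Its explicit criterion follows from one derivative and two sign checks, with no branch cuts, complex logarithms or estimates at infinity. Theorem 2 reproves the two-point criterion of [1] without Karlin's oscillation theorem and for every $r_p>0$.

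Sec. II states the results and Sec. III completes their proofs, using no result of [1]. Sec. IV describes what remains.

### D. Notation

The optimal input is $\mathbf X^\star$ and the capacity is $\mathsf C$. Logarithms are natural. The standard normal densities on $\mathbb R$ and $\mathbb R^2$ are $\varphi$ and $\phi$, and $\phi(\mathbf z)=e^{-\mathbf z^{\mathsf T}\mathbf z/2}/(2\pi)$ for $\mathbf z\in\mathbb C^2$. For an input $\mathbf X\in\mathcal E$, put
$$M(\mathbf z)=\mathbb E\big[e^{\mathbf z^{\mathsf T}\mathbf X-\|\mathbf X\|^2/2}\big],\qquad \mathbf g=(g_1,g_2)=\frac{\nabla M}{M}.$$
The function $M$ is entire. On $\mathbb R^2$ only, we write $K=\log M$. There, the output density is $\phi M$, and $\nabla K(\mathbf y)=\mathbf g(\mathbf y)=\mathbb E[\mathbf X|\mathbf Y=\mathbf y]$. The relative entropy of $P_{\mathbf Y|\mathbf X=\mathbf x}$ with respect to $P_{\mathbf Y}$ is therefore
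$$D(\mathbf x)=\tfrac12\|\mathbf x\|^2-\mathbb E[K(\mathbf x+\mathbf Z)].\tag{2}$$

## II. Main Results

### A. Optimality Conditions and Symmetry

We use the standard Karush–Kuhn–Tucker conditions.

**Lemma 1** ([6]). *An optimal input exists. An input is optimal if and only if $D(\mathbf x)\le I(\mathbf X;\mathbf Y)$ for all $\mathbf x\in\mathcal E$.*

Since $I(\mathbf X;\mathbf Y)=\mathbb E[D(\mathbf X)]$ and $D$ is continuous, the condition says that every support point maximizes $D$ over $\mathcal E$.

The optimal output is unique by strict concavity of entropy. It determines the input because the characteristic function of $\mathbf Z$ has no zeros. Hence $P_{\mathbf X^\star}$ is unique, and it is invariant under every orthogonal map that preserves $\mathcal E$.

### B. Where Does the Support Lie?

**Theorem 1.** *If $0<r_m\le r_p\le\sqrt2$, then $\mathrm{supp}(P_{\mathbf X^\star})\subseteq\partial\mathcal E$. If also $r_m=r_p$, then $\mathbf X^\star$ is uniform on the circle $\partial\mathcal E$.*

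*Proof.* We follow [1], but make the inequality strict. The Laplacian of $K$ is
$$\Delta K(\mathbf y)=\mathbb E\big[\|\mathbf X^\star\|^2\,\big|\,\mathbf Y=\mathbf y\big]-\|\mathbf g(\mathbf y)\|^2\le2-\|\mathbf g(\mathbf y)\|^2,$$
so $\Delta D(\mathbf x)\ge\mathbb E\|\mathbf g(\mathbf x+\mathbf Z)\|^2$. This is positive unless $\mathbf g\equiv0$, in which case $K$ is constant and $\Delta D=2$. Thus $D$ has no interior maximum, and Lemma 1 gives the first assertion. The second follows from rotation invariance. ∎

### C. When Is Binary Signaling Optimal?

Let $f(x)=\mathbb E[\log\cosh(r_p(x+Z_1))]$.

**Theorem 2.** *Let $0\le r_m\le r_p$ with $r_p>0$. The equiprobable input on $(\pm r_p,0)$ is optimal if and only if*
$$r_p^2-r_m^2\ge2\big(f(r_p)-f(0)\big).\tag{3}$$

*Proof.* See Sec. III-A. ∎

The threshold is that of [1, Thm. 2], which is stated for $r_p\le\sqrt2$ and with a strict inequality. Theorem 2 supplies the example in the Appendix and is not needed for Theorem 3.

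### D. When Is the Support Finite?

For $r_m>0$, measure the departure from a circle by
$$\gamma=\frac1{r_m^2}-\frac1{r_p^2}.$$

**Theorem 3.** *Let $0\le r_m\le r_p\le\sqrt2$.*

*(a) The support of $P_{\mathbf X^\star}$ is finite if $r_m=0$, or if $r_m>0$ and*
$$\gamma>\big(r_m^4+\pi^2/4\big)^{-1/2}.\tag{4}$$
*In particular, $\gamma\ge2/\pi$ suffices.*

*(b) For every $\varepsilon>0$ there is $r_0>0$ such that the support is finite whenever $0<r_m\le r_p\le r_0$ and $\gamma\ge\varepsilon$.*

*Proof.* See Sec. III-B. ∎

*Remark 1.* The triangle $0\le r_m\le r_p\le\sqrt2$ has area $1$. The condition $\gamma\ge2/\pi$ reads $r_m\le r_p/\sqrt{1+2r_p^2/\pi}$ and covers the area $\frac\pi2\big(\sqrt{1+4/\pi}-1\big)>0.79$. It reaches beyond the two-point region, whose boundary (3) is $\gamma=1+o(1)$ as $r_p\to0$.

## III. Proofs

### A. Proof of Theorem 2

For the two-point input, (2) becomes $D(\mathbf x)=\frac12(\|\mathbf x\|^2+r_p^2)-f(x_1)$. Its maximum over the points of $\mathcal E$ with $x_1^2=v$ is
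$$d(v)=\tfrac12\big(r_p^2+r_m^2+(1-r_m^2/r_p^2)v\big)-f(\sqrt v),\qquad0\le v\le r_p^2.$$
The function $\tanh''$ is odd, and negative on $(0,\infty)$. The usual reflection argument gives, for $x\ge0$,
$$f'''(x)=r_p^3\int_0^\infty\tanh''(r_py)\,\big(\varphi(y-x)-\varphi(y+x)\big)\,dy\le0.$$
So $f'$ is concave on $[0,\infty)$ with $f'(0)=0$, and $f'(x)/x$ is non-increasing. Hence $d$ is convex and is maximized at an endpoint. By Lemma 1, the input is optimal exactly when $d(0)\le d(r_p^2)$, which is (3). ∎

### B. Proof of Theorem 3

We work inside the familiar zero-free strip of $M$, where $\mathbf g$ obeys two sign constraints.

**Lemma 2.** *Let $\mathbf X\in\mathcal E$ have the same law as $(X_1,-X_2)$. Let $\mathbf z=(y_1,y_2+i\xi)$ with $\mathbf y\in\mathbb R^2$, $\xi\ge0$ and $r_m\xi<\pi/2$. Then $M(\mathbf z)\ne0$ and*
$$|g_1(\mathbf z)|\le\frac{r_p}{\cos(r_m\xi)},\qquad|g_2(\mathbf z)|\le\frac{r_m}{\cos(r_m\xi)},\tag{5}$$
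$$\operatorname{Re}g_1(\mathbf z)\le r_p,\qquad\operatorname{Im}g_2(\mathbf z)\ge0.\tag{6}$$

*Proof.* Let $W=e^{\mathbf y^{\mathsf T}\mathbf X-\|\mathbf X\|^2/2}$. The real part of $M(\mathbf z)=\mathbb E[We^{i\xi X_2}]$ is at least $\cos(r_m\xi)\,\mathbb E[W]>0$. Together with $|X_1|\le r_p$ and $|X_2|\le r_m$, this gives (5).

By symmetry, both $M(\mathbf z)$ and $r_pM(\mathbf z)-\partial_1M(\mathbf z)$ are integrals, with non-negative weights, of
$$\cosh(X_2z_2)=\cosh(X_2y_2)\cos(X_2\xi)+i\sinh(|X_2|y_2)\sin(|X_2|\xi).$$
Both therefore lie in the closed first quadrant if $y_2\ge0$, and in the closed fourth quadrant if $y_2\le0$. So their quotient $r_p-g_1(\mathbf z)$ has non-negative real part.

Finally, let $(W',X_2')$ be an independent copy of $(W,X_2)$ and put $T=X_2-X_2'$. Symmetrizing as in Chebyshev's covariance inequality,
$$|M(\mathbf z)|^2\operatorname{Im}g_2(\mathbf z)=\mathbb E[WW'X_2\sin(\xi T)]=\tfrac12\mathbb E[WW'T\sin(\xi T)].$$
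This is non-negative because $|\xi T|<\pi$. ∎

*Proof of (a).* The case $r_p=0$ is trivial, so let $r_p>0$, take $\mathbf X=\mathbf X^\star$, and suppose that the support is infinite. It lies on the curve
$$\mathbf x(t)=(r_p\cos t,\ r_m\sin t),\qquad0\le t\le2\pi.$$
This follows from Theorem 1 if $r_m>0$, and the curve is all of $\mathcal E$ if $r_m=0$.

Since $|K(\mathbf y)|\le r_p\|\mathbf y\|+r_p^2/2$, the formula
$$D(\mathbf x)=\tfrac12\mathbf x^{\mathsf T}\mathbf x-\int_{\mathbb R^2}K(\mathbf y)\phi(\mathbf y-\mathbf x)\,d\mathbf y$$
extends $D$ to an entire function on $\mathbb C^2$. By Lemma 1, $D(\mathbf x(t))-\mathsf C$ has infinitely many zeros in $[0,2\pi]$, so it vanishes for all $t\in\mathbb C$. In particular, $D$ is constant along the hyperbola
$$\mathbf x_s=\mathbf x(is)=(r_p\cosh s,\ ir_m\sinh s),\qquad s>0.$$

Choose $s>0$ with $\lambda:=r_m^2\sinh s<\pi/2$. Then
$$\mathbf x_s-\nabla D(\mathbf x_s)=\int_{\mathbb R^2}\mathbf g(\mathbf y)\phi(\mathbf y-\mathbf x_s)\,d\mathbf y=\mathbb E[\mathbf g(\mathbf x_s+\mathbf Z)].$$
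The first step is integration by parts. The second moves the $y_2$-contour to $\mathbb R+ir_m\sinh s$. Cauchy's theorem permits this because, by Lemma 2, $\mathbf g$ is holomorphic and bounded on the strip swept out.

Dividing the equation $\frac{d}{ds}D(\mathbf x_s)=0$ by $\sinh s$ now gives
$$(r_p^2-r_m^2)\cosh s=\mathbb E\big[r_p\,g_1(\mathbf x_s+\mathbf Z)+ir_m\coth(s)\,g_2(\mathbf x_s+\mathbf Z)\big].\tag{7}$$
Taking real parts and using (6), we obtain
$$(r_p^2-r_m^2)\cosh s\le r_p^2.$$
For $r_m=0$ this is impossible. For $r_m>0$ it reads $\gamma\sqrt{r_m^4+\lambda^2}\le1$, and letting $\lambda\uparrow\pi/2$ contradicts (4). ∎

*Proof of (b).* Otherwise there is a sequence of channels with $r_p\to0$, $\gamma\ge\varepsilon$ and infinite optimal support. By (a) we have $\gamma<2/\pi$, so $r_m^2/r_p^2=1-\gamma r_m^2\to1$. Let $V=X_1^\star/r_p+iX_2^\star/r_m$, which satisfies $|V|\le1$. Pass to a subsequence along which $\gamma\to\gamma_0\ge\varepsilon$ and $V$ converges in law to some $V_0$. The function $m(\lambda)=\mathbb E[e^{\lambda V_0}]$ is entire, satisfies $|m(\lambda)|\le e^{|\lambda|}$, and has positive real part on $[0,\pi/2)$.

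Fix $\lambda\in(0,\pi/2)$ and define $s$ by $r_m^2\sinh s=\lambda$. Equation (7) was derived without (4), so it applies. Divided by $r_p^2$, it is
$$\gamma\sqrt{r_m^4+\lambda^2}=\mathbb E\left[\frac{g_1(\mathbf x_s+\mathbf Z)}{r_p}+ic\,\frac{g_2(\mathbf x_s+\mathbf Z)}{r_m}\right],\tag{8}$$
where $c=(r_m^2/r_p^2)\coth s\to1$.

Since $r_p^2\cosh s\to\lambda$, for each fixed $\mathbf z\in\mathbb R^2$ we have
$$(\mathbf x_s+\mathbf z)^{\mathsf T}\mathbf X^\star-\tfrac12\|\mathbf X^\star\|^2=\lambda V+o(1),$$
uniformly over the values of $\mathbf X^\star$. The integrand in (8) therefore tends pointwise to $m'(\lambda)/m(\lambda)$. By (5) it is bounded by $(1+c)/\cos\lambda$, so dominated convergence gives $m'(\lambda)/m(\lambda)=\gamma_0\lambda$.

Hence $m(\lambda)=e^{\gamma_0\lambda^2/2}$ on $(0,\pi/2)$, and so on all of $\mathbb C$. This contradicts $|m(\lambda)|\le e^{|\lambda|}$. ∎

## IV. Discussion and Conclusion

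Theorems 1 and 3(a) prove the Claim outside the region
$$0<\gamma\le\big(r_m^4+\pi^2/4\big)^{-1/2},$$
in which $0<r_p-r_m<r_p^3/\pi$. By Theorem 3(b), any counterexamples must also satisfy $r_p-r_m=o(r_p^3)$ as $r_p\to0$. We know of none. Still, for each fixed $r_p\in(0,\sqrt2]$, our results leave out an interval of $r_m$ just below $r_p$.

To finish the proof, it would suffice to show that $D$ is never constant on a non-circular ellipse. The linear growth of $K$ on $\mathbb R^2$ cannot show this by itself. To see why, let $q(\mathbf y)=y_1^2/r_p^2+y_2^2/r_m^2$ and
$$h=\frac{\|\mathbf y\|^2}{2(1+q)},\qquad B=\frac{\|\mathbf y\|^2}2+h-\frac{(y_1-\partial_1)^2h}{r_p^2}-\frac{(y_2-\partial_2)^2h}{r_m^2}.$$
The functions $h$, $y_j\partial_jh$ and $\partial_j^2h$ are bounded, and $\frac12\|\mathbf y\|^2-qh=h$, so $B$ is bounded. Gaussian integration by parts gives
$$\tfrac12\|\mathbf x\|^2-\mathbb E[B(\mathbf x+\mathbf Z)]=-1+(q(\mathbf x)-1)\,\mathbb E[h(\mathbf x+\mathbf Z)],$$
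which is constant on the ellipse. A complete proof must therefore use more about $K$, presumably the complex zeros of $M$.

## References

[1] A. Dytso, L. Barletta, and G. Kramer, "On 2×2 MIMO Gaussian channels with a small discrete-time peak-power constraint," arXiv:2401.17084, 2024.

[2] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, vol. 18, no. 3, pp. 203–219, 1971.

[3] N. Sharma and S. Shamai, "Transition points in the capacity-achieving distribution for the peak-power limited AWGN and free-space optical intensity channels," *Probl. Inf. Transm.*, vol. 46, pp. 283–299, 2010.

[4] S. Shamai and I. Bar-David, "The capacity of average and peak-power-limited quadrature Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 41, no. 4, pp. 1060–1071, 1995.

[5] A. Dytso, M. Al, H. V. Poor, and S. Shamai, "On the capacity of the peak power constrained vector Gaussian channel: An estimation theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 65, no. 6, pp. 3907–3921, 2019.

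[6] T. H. Chan, S. Hranilovic, and F. R. Kschischang, "Capacity-achieving probability measure for conditionally Gaussian channels with bounded inputs," *IEEE Trans. Inf. Theory*, vol. 51, no. 6, pp. 2073–2088, 2005.

[7] A. Dytso, H. V. Poor, and S. Shamai, "A general derivative identity for the conditional mean estimator in Gaussian noise and some applications," arXiv:2104.01883, 2021.

[8] Y. Zhang, "Zero-SNR analyticity of the scalar MMSE is equivalent to Gaussianity," arXiv:2609.15048, 2026.

## Appendix: A Counterexample to the Growth Estimate in [1]

The proof of the Claim in [1] rests on Lemmas 5 and 6 of that paper. Up to an additive constant, they concern the function
$$F(x)=\mathbb E\Big[K\Big(x+Z_1,\ r_m\sqrt{1-x^2/r_p^2}+Z_2\Big)\Big],\qquad|x|<r_p,$$
formed from the optimal input. Together they assert that $F$ continues analytically to $\mathbb C\setminus\{x\in\mathbb R:|x|\ge r_p\}$, with $F(iu)=O(|u|)$ as $u\to\pm\infty$.

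**Proposition 1.** *For $(r_p,r_m)=(\frac12,\frac14)$, the analytic continuation of $F$ grows at least exponentially along the imaginary axis.*

*Proof.* Since $f'(0)=0$ and $f''\le r_p^2$, we have $2(f(r_p)-f(0))\le r_p^4<r_p^2-r_m^2$. By Theorem 2 the two-point input is optimal, so $F=f-r_p^2/2$.

Start from the classical Fourier integral
$$\operatorname{sech}^2y=\int_0^\infty\frac{t\cos(ty)}{\sinh(\pi t/2)}\,dt.$$
Integrate twice from $0$, put $y=r_p(x+Z_1)$ and take expectations. This gives
$$f(x)=\int_0^\infty\frac{1-e^{-r_p^2t^2/2}\cos(r_ptx)}{t\sinh(\pi t/2)}\,dt.$$
The right side is entire in $x$, so it is the continuation of $f$. For real $u$,
$$F(0)-F(iu)=\int_0^\infty\frac{e^{-r_p^2t^2/2}\big(\cosh(r_ptu)-1\big)}{t\sinh(\pi t/2)}\,dt\ge c_0\big(\cosh(r_pu)-1\big)$$
for a constant $c_0>0$, as one sees by keeping only $t\ge1$. ∎

The faulty step in [1] identifies the continuation of $\mathbb E[K(\mathbf x+\mathbf Z)]$ with $\mathbb E[\log M(\mathbf z+\mathbf Z)]$ for all $\mathbf z\in\mathbb C^2$. That is a contour shift, and it can fail once the contour crosses zeros of $M$. In the example, zeros occur at $z_1=\pm i\pi/(2r_p)$. Proposition 1 invalidates the published proof, but it does not disprove the Claim.
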